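# Upstream Mergers of Substitutes under Mixed Logit and Pure Characteristics Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopoly retailer negotiates efficient contracts with its suppliers by Nash-in-Nash bargaining. Ide (2024) shows by example that a merger between suppliers of substitutes can lower their fees. I ask which consumer populations rule this out, for every set of products, in the mixed logit and pure characteristics models with a common price coefficient. Among smooth taste distributions there are exactly two cases: no random coefficients, or one random coefficient with monotone virtual values and no logit error. Every smooth population with at least two sources of heterogeneity, counting the logit error as one, admits a four-product market in which a merger cuts the parties' fees by almost half. One half is the largest possible cut. With logit errors, the merging products can have identical characteristics and a diversion ratio arbitrarily close to one. A bound on heterogeneity that does not depend on the number or quality of products restores the usual prediction in the mixed logit.

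Keywords: Upstream Mergers, Bargaining, Discrete Choice, Substitutes, Screening.

*JEL* classifications: D42, L13, L41.

## 1 Introduction

Two suppliers of competing products bargain with a monopoly retailer, and then they merge. The standard prediction is that their fees rise, because the retailer can no longer fall back on one when talks with the other fail. Ide (2024) shows that this conventional wisdom can fail once the retailer carries a third product. He finds a condition on demand that rescues the corresponding prediction for complements, and shows that its mirror image does not work for substitutes.

This leaves open whether the problem arises in the demand models used to evaluate mergers. Ide's counterexamples for substitutes have asymmetric cross-price effects, so they cannot come from quasilinear discrete choice. One might hope that discrete choice with well-behaved tastes, such as normal random coefficients, is enough to restore the prediction.

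This paper shows that it is not. I study the mixed logit and pure characteristics models with a common price coefficient, keeping Ide's efficient contracts and bargaining protocol. I fix the population of consumers and ask whether the conventional wisdom holds for every set of products. There are three results.

First, I classify all smooth populations, a class that includes normal, lognormal and log-concave tastes. The conventional wisdom holds when there are no random coefficients. It also holds when there is one random coefficient with monotone virtual values and no logit error. It fails in every other case. With logit errors, smoothness can be dropped: any nondegenerate random coefficient with a finite mean produces a failure.

Second, the failure can be as large as logically possible. A merger of two suppliers can never cut their fees by more than half. Every smooth population with two or more sources of heterogeneity, counting the logit error as one, comes arbitrarily close to this bound in some four-product market. The merging products in that market are nearly identical. For a retailer carrying only those two products, the same merger multiplies the fees by an arbitrarily large factor.

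Third, in the mixed logit no merger lowers fees when the random coefficients are small relative to the logit error. The bound is uniform in the number of products and their qualities.

To see the mechanism, suppose that the retailer serves everyone with high-margin products. It could raise their prices and use a budget product to retain the consumers who would leave. This pays only if the budget product retains nearly all of them, which requires leaving many of them a rent. One budget product may be too weak to justify the change of strategy while two are strong enough. The two are then complements for the retailer, however similar they look to consumers.

### 1.1 Related Literature

The conventional wisdom goes back to Horn and Wolinsky (1988), Inderst and Wey (2003), and O'Brien and Shaffer (2005). It underlies the willingness-to-pay approach to hospital mergers (Capps, Dranove and Satterthwaite, 2003). The closest paper is Ide (2024), from which I take the bargaining model and the observation that third products can reverse the prediction. He chooses the demand system to produce a reversal. Here the population is given and only the products can be chosen.

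The demand models are those of Berry, Levinsohn and Pakes (1995) and Berry and Pakes (2007). The two positive cases of the classification rest on known tools. One is the closed form for logit monopoly profit (see Li and Huh, 2011). The other is the virtual surplus method (Mussa and Rosen, 1978; Myerson, 1981), used with the two virtual values of Myerson and Satterthwaite (1983). The contribution is that there are no other cases. The constructions borrow two ideas from screening theory: participation can bind at interior types (Lewis and Sappington, 1989), and serving everyone is costly when types are multidimensional (Armstrong, 1996).

Udwani (2021) and Han, Gómez and Prokopyev (2020) study submodularity of a seller's revenue in its assortment when prices are fixed. Here the retailer resets all prices when its assortment changes, and this drives the results.

## 2 A Simple Example

There are three consumers, each buying at most one unit. Costs are zero, and valuations are as follows.

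| | Consumer A | Consumer B | Consumer C |
|---|---|---|---|
| Product 1 | 0 | 11 | 9 |
| Product 2 | 0 | 9 | 11 |
| Product 3 | 42 | 20 | 20 |

The retailer can sell product 3 to everyone and earn 60. Alternatively, it can sell product 3 to A for 42 and serve B and C with budget products. One budget product brings in 18 and two bring in 22. Profit is therefore 60 with at most one budget product, and 64 with both.

Suppliers 1 and 2 each add 4 to the retailer's profit, and together they also add 4. If fees are proportional to these contributions, their merger halves them. Without product 3, each would still add 4 but together they would add 22, so the merger would raise their fees.

The example relies on hand-picked consumers. The next section shows that the same effect can be produced in a given smooth population.

## 3 The General Result

### 3.1 The Model

*Setup.—* A unit mass of consumers has tastes $\theta\in\mathbb R^d$ with a finite mean. The case $d=0$ means that there are no random coefficients. A *market* is a finite set $N$ of products. Product $i$ has characteristics $x_i\in\mathbb R^d$ and a quality $\delta_i\in\mathbb R$, measured net of marginal cost. Its valuation is
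$$v_i(\theta)=\delta_i+x_i\cdot\theta .$$
At retail margin $p_i$, it gives utility $v_i(\theta)-p_i+\sigma e_i$. The outside option has $v_0=p_0=0$ and $x_0=0$. The errors $e_i$ are standard Gumbel, independent of each other and of $\theta$.

The model is a mixed logit if $\sigma>0$ and a pure characteristics model if $\sigma=0$. Ties are broken in the retailer's favor. In both models all products are gross substitutes.

*Payoffs.—* Let $q_i$ be the share of product $i$. A retailer carrying $S\subseteq N$ earns $\Pi(S)=\sup_p\sum_{i\in S}p_iq_i$ before fixed fees. As in Ide (2024), wholesale prices equal marginal costs, and the retailer has bargaining weight $\beta\in(0,1)$. The owner of a set of products $A$ receives the Nash-in-Nash fee $(1-\beta)[\Pi(N)-\Pi(N\setminus A)]$. The combined fees of suppliers 1 and 2 before and after merging are
$$T^{\rm pre}=(1-\beta)\big[2\Pi(N)-\Pi(N\setminus\{1\})-\Pi(N\setminus\{2\})\big],$$
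$$T^{\rm post}=(1-\beta)\big[\Pi(N)-\Pi(N\setminus\{1,2\})\big].$$
Since $\Pi$ is nondecreasing, $T^{\rm post}\ge T^{\rm pre}/2$.

**Definition - Conventional Wisdom.** Fix $\sigma$ and the distribution of $\theta$. The conventional wisdom *holds* if $T^{\rm post}\ge T^{\rm pre}$ in every market.

Every subset of a market is itself a market. The definition is therefore equivalent to $\Pi$ being submodular in every market, so it also covers mergers of multiproduct suppliers.

**Definition - Smooth and Regular Tastes.** Tastes are *smooth* if $\theta$ has a density that is positive and continuous on an open convex set, zero elsewhere, and bounded by a multiple of $(1+|\theta|)^{-d-2}$. Smooth tastes with $d=1$, distribution function $F$ and density $f$ are *regular* if both virtual values
$$\varphi^+(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)},\qquad \varphi^-(\theta)=\theta+\frac{F(\theta)}{f(\theta)}$$
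are nondecreasing.

Log-concave densities, lognormal densities and finite mixtures of normal densities are smooth. One-dimensional log-concave densities are regular (Bagnoli and Bergstrom, 2005).

### 3.2 Main Results

**Proposition 1.** *Suppose that $d=0$ or tastes are smooth. The conventional wisdom holds if and only if*

- *$d=0$; or*
- *$\sigma=0$, $d=1$, and tastes are regular.*

*When $\sigma>0$, it fails in some three-product market for every nondegenerate taste distribution with a finite mean, smooth or not.*

*Proof.* See Appendix A.2. ∎

Thus the logit error is harmless on its own, and so is one regular random coefficient, but their combination is not. The next result measures the failure. The diversion ratio from product 1 to product 2 is $-(\partial q_2/\partial p_1)/(\partial q_1/\partial p_1)$.

**Proposition 2.** *Suppose that tastes are smooth and either (a) $\sigma>0$ and $d\ge1$, or (b) $\sigma=0$ and $d\ge2$. For every $\varepsilon>0$ there is a market $\{1,2,3,4\}$ such that:*

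- *$0<T^{\rm post}<(\tfrac12+\varepsilon)\,T^{\rm pre}$.*
- *If products 3 and 4 are deleted, then $T^{\rm pre}<\varepsilon\,T^{\rm post}$.*
- *In case (a), $v_1=v_2$, and the diversion ratio between 1 and 2 exceeds $1-\varepsilon$ at the retailer's optimal prices. In case (b), $\mathbb E|v_1-v_2|<\varepsilon\,\mathbb Ev_1$.*

*Proof.* See Appendix A.3. ∎

In the proof, products 3 and 4 appeal to opposite ends of one taste dimension and together cover the market. Raising their prices opens a strip of middle consumers for products 1 and 2. Those consumers still differ in the second source of heterogeneity, so retaining them requires a rent. The rent also draws buyers away from products 3 and 4, however narrow the strip is. It therefore acts as a fixed cost of changing strategy, which one product barely covers and two products more than cover.

In case (a), the random coefficient is large relative to the logit error. It cannot be arbitrarily small:

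**Proposition 3.** *Let $\sigma>0$.*

- *$\Pi$ is submodular in any market in which $|(x_i-x_j)\cdot(\theta-\theta')|\le\sigma\log(3/2)$ for all $i,j\in N\cup\{0\}$ and all $\theta,\theta'$ in the support.*
- *If $\mathbb Ee^{c|\theta|}<\infty$ for some $c>0$, there is an $\eta>0$, depending only on the taste distribution, such that $\Pi$ is submodular in any market with $\max_i|x_i|\le\eta\sigma$.*

*Proof.* See Appendix A.4. ∎

### 3.3 Implications

*Merger Screens.—* At fixed prices, consumers' expected utility is submodular in the set of products. A willingness-to-pay screen therefore never predicts that a merger lowers fees. Proposition 2 shows that this sign can be wrong once the intermediary resets its prices. In a smooth mixed logit, no diversion threshold below one guarantees the correct sign.

*Buyer-Specific Effects.—* Ide (2024) argues that differences in portfolios can explain why one merger raises some buyers' prices and lowers those of others. Proposition 2 shows that this can happen in an extreme form even when the buyers face the same normal distribution of tastes.

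## 4 Conclusions

In the mixed logit and pure characteristics models with a common price coefficient and smooth tastes, a general guarantee that mergers do not lower fees requires at most one source of heterogeneity. With two sources, no restriction on the shape of a smooth taste distribution can provide it. A guarantee must then also restrict the products, as Proposition 3 does.

The markets in Proposition 2 are constructed, and the merging suppliers' fees are small relative to the retailer's profit. The results do not say how often reversals occur in estimated models. I have not treated random price coefficients or linear contracts, nor determined the largest fee cut under irregular one-dimensional tastes without logit errors.

# Appendix

## A Proofs

### A.1 Preliminaries

*Scaling.—* Multiplying $\sigma$ and all valuations by a positive constant multiplies $\Pi$ by that constant. When constructing a mixed logit market, I may therefore take $\sigma$ as small as I wish.

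*Margins.—* Raising negative margins to zero does not reduce profit. So margins can be taken in the compact set $[0,\infty]$, where $\infty$ means that the product is not offered. Withdrawing product $i$ then costs at most $p_iq_i$.

*Continuity.—* Since $v_i$ has a finite mean, $p_iq_i\to0$ as $p_i\to\infty$, uniformly over bounded parameters. Profit is therefore jointly continuous in margins, qualities, characteristics and $\sigma$ wherever ties have probability zero. If $\sigma>0$, optimal margins exist. They are finite, because offering an omitted product above all other margins raises profit. Hence they satisfy the first-order conditions.

*Projections.—* An affine surjection maps smooth tastes to smooth tastes. Continuity of the new density follows from dominated convergence, since a fiber that meets an open convex set meets its boundary in a null set.

Let $h_S(w)$ be the value of $\Pi(S)$ after all qualities are lowered by $w$, and put $k_S(w)=w+h_S(w)-h_S(0)$. Shifting margins by $w$ gives
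$$w+h_S(w)=\sup_p\Big\{\sum_{j\in S}p_jq_j+wq_0\Big\},$$
with shares evaluated at the original qualities. So $k_S$ is convex, $k_S(0)=0$, and the outside share at any optimum is a subgradient. If $\sigma>0$, its slopes lie in $(0,1]$.

Write $\mathcal H(s)=-s\log s-(1-s)\log(1-s)$.

**Lemma A.1.** *Let $\sigma>0$. Let $Z$ be a nonempty set of products with $x_i=0$, disjoint from $S$, and let $\delta_Z=\sigma\log\sum_{i\in Z}e^{\delta_i/\sigma}$. Then*
$$\Pi(S\cup Z)-\Pi(S)=\max_{0<s<1}\Gamma(s,\delta_Z),\qquad \Gamma(s,\delta)=k_S\big(s\delta+\sigma\mathcal H(s)\big)+\sigma\log(1-s).$$
*At any optimum, margins on $Z$ are equal, and $s$ is the probability of buying from $Z$ conditional on not buying from $S$. The mass not buying from $S$ is a subgradient of $k_S$ at $s\delta_Z+\sigma\mathcal H(s)$.*

*Proof.* Fix the margins on $Z$. Conditional on not buying from $S$, every type buys $i\in Z$ with the same probability $s_i$. Let $s=\sum_Z s_i$, $R=\sum_Zp_is_i$ and $I=-\sigma\log(1-s)$.

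Demand for $S$ is as if $Z$ were absent and qualities were lower by $I$. Total profit is $R+\sum_S(p_j-R)q_j$. Its maximum over the margins on $S$ is
$$R+h_S(R+I)=h_S(0)+k_S(R+I)-I.$$
Since $p_i=\delta_i-\sigma\log(s_i/(1-s))$,
$$R+I=\sum_{i\in Z}s_i(\delta_i-\sigma\log s_i)-\sigma(1-s)\log(1-s).$$
Given $s$, this is uniquely maximized at equal margins, where it equals $s\delta_Z+\sigma\mathcal H(s)$. The claims follow because $k_S$ is strictly increasing. ∎

### A.2 Proof of Proposition 1

Lemma A.2 proves sufficiency. Lemmas A.3 and A.4 prove necessity except when $\sigma=0$ and $d\ge2$. That case follows from Proposition 2(b), whose proof does not use this subsection.

**Lemma A.2.** *The conventional wisdom holds in the two listed cases.*

*Proof.* Let $d=0$. If $\sigma=0$, then $\Pi(S)=\max_{i\in S\cup\{0\}}v_i$, which is submodular. If $\sigma>0$, the first-order conditions give $p_i=\sigma+\Pi(S)$, so
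$$\frac{\Pi(S)}{\sigma}\,e^{\Pi(S)/\sigma}=\sum_{i\in S}e^{\delta_i/\sigma-1}.$$
Thus $\Pi$ is an increasing concave function of a nonnegative additive set function, and is submodular.

Now let $\sigma=0$ and $d=1$, with regular tastes. Define $\phi_i=\delta_i+x_i\varphi^+$ if $x_i\ge0$, $\phi_i=\delta_i+x_i\varphi^-$ if $x_i<0$, and $\phi_0=0$.

At any margins, consumer surplus $U(\theta)$ is convex, piecewise linear and nonnegative. Its slope is $x_{i(\theta)}$, where $i(\theta)$ is the option chosen. Integrating by parts on each side of a minimizer of $U$ over the support shows that profit equals $\mathbb E\,\phi_{i(\theta)}(\theta)-\min U$. Hence
$$\Pi(S)\le\mathbb E\max_{i\in S\cup\{0\}}\phi_i(\theta).\tag{1}$$

Assign to each type a maximizer in (1) with the largest $x_i$. By regularity, $\phi_i-\phi_j$ is nondecreasing when $x_i>x_j$, so the assigned slope is nondecreasing in $\theta$. Since $\phi_i\le v_i$, the slope is nonpositive as $\theta\to-\infty$ and nonnegative as $\theta\to\infty$, if the support extends that far. It therefore has a convex antiderivative $U$ with minimum zero.

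Offer each assigned product at the margin $v_i-U$, which is constant on its interval. These margins implement the assignment and attain (1). The right side of (1) is submodular in $S$. ∎

**Lemma A.3.** *If $\sigma>0$ and $\theta$ is nondegenerate with a finite mean, then $T^{\rm post}<T^{\rm pre}$ in some three-product market.*

*Proof.* Let $X$ be a nondegenerate coordinate of $\theta$. Choose $b<a$ with $\Pr(X<b)>0$ and $\Pr(X>a)>0$. Set $v_1=X-a$, $v_2=b-X$ and $v_3=0$, and let $\sigma\to0$.

For $i=1,2$, the function $h_{\{i\}}(w)$ converges to $h_i^0(w)=\sup_pp\Pr(v_i-w\ge p)$. The lower bound follows by slightly undercutting any margin. For the upper bound, let $L=e_i-e_0$. For any $\zeta>0$,
$$h_{\{i\}}(w)\le h_i^0(w)+\zeta+\mathbb E\big[(v_i-w+\sigma L)^+\,\mathbf 1\{\sigma L>\zeta\}\big],$$
and the last term vanishes.

Each $h_i^0$ is convex, so after perturbing $a$ and $b$ it is differentiable at zero. Call its slope there $-\alpha_i$. Then $\alpha_i>0$, because $h_i^0(0)>0$ and $h_i^0$ vanishes at infinity. Also $\alpha_i\le\Pr(v_i\ge0)$, so $\alpha_1+\alpha_2\le1$. Slopes of convergent convex functions converge at points where the limit is differentiable. Hence, uniformly for $y\in[0,\log2]$,
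$$h_{\{i\}}(\sigma y)=h_{\{i\}}(0)-\alpha_i\sigma y+o(\sigma).$$

Next, fix $w\ge0$ and offer both products at their stand-alone optimal margins. Write $E_i=e^{(v_i-w-p_i)/\sigma}$. The presence of the other product lowers each choice probability by at most $E_1E_2$, and $p_iE_1E_2\le\sigma e^{-(a-b)/\sigma}$. So $h_{\{1,2\}}(w)\ge h_{\{1\}}(w)+h_{\{2\}}(w)-o(\sigma)$, uniformly in $w\ge 0$.

Let $\Phi(y)=\sup_{0<s<1}\{y\mathcal H(s)+\log(1-s)\}$. Applying Lemma A.1 with $Z=\{3\}$ and each $S\subseteq\{1,2\}$ gives
$$\frac{T^{\rm pre}-T^{\rm post}}{(1-\beta)\sigma}\ge\Phi(1-\alpha_1-\alpha_2)+\Phi(1)-\Phi(1-\alpha_1)-\Phi(1-\alpha_2)-o(1).$$
For $y>0$ the maximizer $s(y)$ is unique, lies in $(0,1/2)$, and strictly increases with $y$. Thus $\Phi'(y)=\mathcal H(s(y))$ is strictly increasing. So $\Phi$ is strictly convex on $[0,1]$, and the right side is positive for small $\sigma$. ∎

**Lemma A.4.** *If $\sigma=0$, $d=1$, and tastes are smooth but not regular, the conventional wisdom fails.*

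*Proof.* Suppose that it holds. Let $\xi=F^{-1}$. Consider three products with valuations $\delta_L-\lambda\theta$, $\delta_R+\theta$ and $w$, where $\lambda>0$. Put
$$A(l)=l\,(\delta_L-\lambda\xi(l)),\qquad B(u)=(1-u)(\delta_R+\xi(u)),$$
$$V(\delta_L,\delta_R,w)=\max_{0\le l\le u\le1}\{A(l)+B(u)+w(u-l)\}.$$
Here $A$ and $B$ extend continuously to $[0,1]$ with values in $[-\infty,\infty)$. On $(0,1)$, $A'=\delta_L-\lambda\varphi^-\circ\xi$ and $-B'=\delta_R+\varphi^+\circ\xi$.

For $w\ge0$, $V$ is the retailer's profit. Indeed, the first product sells below some quantile $l$ and the second above some quantile $u\ge l$. Participation bounds the three margins by $\delta_L-\lambda\xi(l)$, $\delta_R+\xi(u)$ and $w$, and these bounds are attainable.

Adding a better copy of a product is equivalent to raising its quality. The conventional wisdom therefore gives $V$ decreasing differences in $(\delta_L,w)$ and in $(\delta_R,w)$. This extends to all real $w$, because adding a constant to all three arguments adds it to $V$. Let $V_0=\max(A+B)$, which is the limit of $V$ as $w\to-\infty$. Then
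$$V-V_0\ \text{ is nonincreasing in }\delta_L\text{ and in }\delta_R.\tag{2}$$

*Step 1: Choosing the market.* By irregularity, $-s\xi(s)$ or $(1-s)\xi(s)$ is not concave. Choose $\lambda$ so that $A+B$ is not concave. Take a supporting line of its concave envelope at a point where the two differ. Choosing $\delta_L-\delta_R$ to make this line flat gives $A+B$ several maximizers. Let $a<b$ be the smallest and the largest.

At least one of them is interior. Otherwise the nonlinear part of $A+B$, namely $(1-(1+\lambda)s)\xi(s)$, would lie below its chord on $[0,1]$. But at $s=1/(1+\lambda)$ it equals zero, while the chord equals $\frac{\lambda}{1+\lambda}(\xi(0)-\xi(1))<0$.

*Step 2: Locating maximizers.* Let $w^*=\inf\{w:V>V_0\}$, which is less than $+\infty$. Take $w>w^*$. Every maximizer then has $l<u$.

The one-sided derivatives of $V$ in $\delta_L$ are the extreme values of $l$ over its maximizers. Those in $\delta_R$ are the extreme values of $1-u$. The same holds for $V_0$. So (2) gives
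$$\min l\le a\le\min u,\qquad\max l\le b\le\max u.$$
Thus, for each $c\in\{a,b\}$, some maximizer has $l\le c\le u$. For this maximizer,
$$0<V-V_0=[A(l)-A(c)+w(c-l)]+[B(u)-B(c)+w(u-c)].\tag{3}$$

*Step 3: If $c\in\{a,b\}$ is interior, then $A'(c)=-B'(c)=w^*$.* The first equality holds because $c$ maximizes $A+B$. Since $A$ and $B$ are bounded above and differentiable at $c$, (3) is impossible for very negative $w$. So $w^*$ is finite.

At $w^*$ the pair $(c,c)$ is optimal. Each bracket in (3) is then nonpositive for all $l\le c\le u$, which gives $A'(c)\ge w^*$.

Let $w\downarrow w^*$ along a sequence on which the maximizers in (3) converge. If their limit is $(c,c)$, the right side of (3) is $(w-A'(c)+o(1))(u-l)$, so $A'(c)\le w^*$. Otherwise the limit $(l,u)\neq(c,c)$ is optimal at $w^*$, and both brackets vanish. If $l<c$, then $(l,c)$ is optimal with a slack constraint, so $-B'(c)=w^*$. If $u>c$, then $(c,u)$ is optimal with a slack constraint, so $A'(c)=w^*$.

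*Step 4: Contradiction.* If $a$ and $b$ are both interior, Step 3 shows that each virtual value is the same at $\xi(a)$ as at $\xi(b)$. The identity $F\varphi^++(1-F)\varphi^-=\theta$ then gives
$$\xi(b)-\xi(a)=(b-a)(\varphi^+-\varphi^-)<0,$$
which is impossible.

If $a$ is interior and $b=1$, then $w^*=\delta_R+\varphi^+(\xi(a))<\delta_R+\xi(1)$. Take $w$ strictly between these numbers. Step 2 gives a maximizer $(l,1)$ with $l<1$. Lowering $u$ slightly adds $(1-u)(\delta_R+\xi(u)-w)>0$, a contradiction. The case $a=0$ is symmetric. ∎

### A.3 Proof of Proposition 2

Let $X$ be a coordinate of $\theta$, shifted to have median zero. In this subsection $F$ and $f$ are its distribution function and density. For $l\le u$ in its support, including infinite endpoints, define
$$J_K(l,u)=u(1-F(u))-lF(l)-K\,[F(u)-F(l)].$$

Suppose that $\sigma=0$, $v_3=K+X$ and $v_4=K-X$. Product 4 sells below some $l$, and product 3 sells above some $u\ge l$. Participation gives $p_3\le K+u$ and $p_4\le K-l$ for products that are sold, and these bounds are attainable. So $\Pi(\{3,4\})=K+\max J_K$.

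**Lemma A.5.** *$X$ can be rescaled so that $2f(0)\ge1$ and:*

1. *$\max J_K>0$ for $K<1$, and $\max J_K=0$ for $K\ge1$.*
2. *For $K>1$, the only optimal margins are $p_3=p_4=K$.*
3. *The maximizers of $J_1$ form a compact set $\mathcal O$. For each $(l,u)\in\mathcal O$, both $l$ and $u$ are interior to the support, $1+u>0$, and $1-l>0$.*

*Proof.* Let $K_0=\sup_{l<u}J_0(l,u)/[F(u)-F(l)]$. The numerator is upper semicontinuous and bounded above. It is negative on the diagonal except at $(0,0)$. It is also at most $(u-l)/2$, because the median is zero. Since $f$ is positive and continuous near zero, $K_0$ is finite. Taking $u=-l\downarrow0$ gives $K_0\ge1/(2f(0))$. Rescale $X$ so that $K_0=1$. This gives $2f(0)\ge 1$ and the first two claims.

For the third claim, the only diagonal maximizer is $(0,0)$. If a maximizer has $l<u$, then $u$ maximizes $(1+u)(1-F(u))$ over $u\ge l$, and this maximum is positive. Likewise $(1-l)F(l)>0$. ∎

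From now on, $v_3=2+X$ and $v_4=2-X$. Write $g_1$, $g_2$ and $g_{12}$ for the profit gained by adding product 1, product 2 or both to $\{3,4\}$. Then
$$\frac{T^{\rm post}}{T^{\rm pre}}=\frac{g_{12}}{2g_{12}-g_1-g_2}.\tag{4}$$
For the first bullet of the proposition, it suffices to make $g_1$ and $g_2$ negligible relative to $g_{12}$.

#### Case (a): $\sigma>0$

Write $k=k_{\{3,4\}}$.

**Lemma A.6.** *For each $w>1$, $\lim_{\sigma\to0}k(w)>0$. For each $\bar w\in(0,1)$ there is a $\gamma\in(0,1)$ such that, for all small $\sigma$,*
$$k(w)\le-\gamma\sigma\log(1-w)\quad\text{for } w\in[0,\bar w].$$

*Proof.* The first claim follows from continuity and Lemma A.5.

For the second, take any sequence with $\sigma\to0$ and $w\to w^*\in[0,\bar w]$, with margins that are optimal at quality $2-w$. Since $q_0$ is a subgradient of $k$, it suffices to find a subsequence on which $\lim\sigma/q_0>1-w^*$.

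Let $K=2-w^*>1$. By continuity and Lemma A.5, both margins tend to $K$ and $q_0\to0$. Write $p_3=2-w+r+t$ and $p_4=2-w+r-t$, so that $r,t\to0$. A consumer buys neither product with probability
$$y=\frac1{1+\lambda\cosh z},\qquad z=\frac{X-t}\sigma,\qquad\lambda=2e^{-r/\sigma}.\tag{5}$$
Note that $|y'(z)|=y(1-y)|\tanh z|\le y(1-y)$.

Let $s_3$ and $s_4$ be the choice probabilities. The first-order condition for a common increase in margins is $\sigma(1-q_0)=\mathbb E[y(p_3s_3+p_4s_4)]$. Hence
$$\int f(t+\sigma z)\,y(1-y)\,dz\to\frac1K<1.\tag{6}$$

Pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. If $\lambda\to\infty$, the integral in (6) vanishes. If $\lambda\to0$, then $y(0)\to1$, while $y(\zeta/\sigma)\to0$ for each $\zeta>0$ because $r\to0$. The bound $y(1-y)\ge|y'|$ then makes the lower limit of the integral at least $2f(0)\ge1$. Both cases contradict (6), so the limit of $\lambda$ is positive and finite.

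At that limit, let $A=\int_0^\infty y\,dz$ and $B=\int_0^\infty y(1-y)\,dz$. Dominated convergence gives $q_0/\sigma\to2f(0)A$ and $2f(0)B=1/K$. Moreover $B\ge\int_0^\infty|y'|\,dz=y(0)$, so
$$A-B=\int_0^\infty y^2\,dz<y(0)A\le AB.$$
Thus $1/A>1/B-1$, and
$$\lim\frac\sigma{q_0}>K-\frac1{2f(0)}\ge K-1=1-w^*.\qquad∎$$

Let $v_1=v_2=\delta$, and let $G(\delta)=\max_s\Gamma(s,\delta)$. By Lemma A.1, $g_1=g_2=G(\delta)$ and $g_{12}=G(\delta+\sigma\log2)$.

Fix $\bar s\in(0,1)$ and $\bar w\in(\bar s,1)$, and take $\gamma$ from Lemma A.6. Choose $\rho\in(0,1/3)$ so small that $D=1+3\rho$ satisfies $D\bar s\le\bar w$ and
$$\gamma\log(1-Ds)\ge\log(1-s)\quad\text{for }s\in[0,\bar s].$$
This is possible because the ratio of the two logarithms tends to one uniformly on $(0,\bar s]$ as $D\to1$. Now let $\sigma\to0$.

*Step 1: Retaining only some consumers is almost worthless.* Let $0\le\delta\le1+2\rho$ and $s\le\bar s$. Recall that $\mathcal H(s)\le s\log(e/s)$. If $s\ge e^{1-\rho/\sigma}$, then $s\delta+\sigma\mathcal H(s)\le Ds$, so $\Gamma\le0$ by Lemma A.6. For smaller $s$, the bound $k(w)\le w$ gives $\Gamma\le De^{1-\rho/\sigma}$. So $\Gamma\le o(\sigma^2)$ uniformly on this range.

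*Step 2: Choosing the quality.* The function $L(\delta)=\max_{s\ge\bar s}\Gamma(s,\delta)$ is convex. For small $\sigma$, the argument of $k$ is at most $\bar s$ when $\delta=\bar s/2$. Hence $L(\bar s/2)\le-c\sigma$, where $c=-(1-\gamma)\log(1-\bar s)>0$. Fixing $s\in[\bar s,1)$ with $s(1+\rho)>1$ shows that $L(1+\rho)>0$ for small $\sigma$.

Choose $\delta\in(\bar s/2,1+\rho)$ with $L(\delta)=0$. Step 1 and convexity give
$$g_1=g_2=o(\sigma^2),\qquad g_{12}\ge L(\delta+\sigma\log2)\ge\tfrac12c\,\sigma^2\log2.$$
By (4), the fee ratio tends to $1/2$.

*Step 3: Diversion.* At any optimum with all four products, Steps 1 and 2 imply $s\ge\bar s$. Let $y$ be the probability of buying neither 3 nor 4. It has the form (5) for some $\lambda$ and $t$. Each merging product is bought with probability $sy/2$. The diversion ratio is therefore $\chi/(2-\chi)$, where $\chi=s\,\mathbb Ey^2/\mathbb Ey$.

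Let $w\in(0,2]$ be the argument of $k$ at the optimum. Since $\mathbb Ey$ is a subgradient there and $\Gamma>0$,
$$\mathbb Ey\ge k(w)/w\ge\tfrac12\sigma|\log(1-\bar s)|.$$
Also $y(1-y)\le1/4$ for $|z|\le1$, and $y(1-y)\le|y'|/\tanh1$ elsewhere. So $\mathbb E[y(1-y)]\le4\sigma\sup f$, and
$$\chi\ge\bar s-\frac{8\sup f}{|\log(1-\bar s)|}.$$
Taking $\bar s$ close to one at the outset makes the diversion ratio exceed $1-\varepsilon$.

Finally, delete products 3 and 4. By Lemma A.1 with $S=\emptyset$, each merging product adds at most $\sigma\log2$ to the other. Their joint profit stays bounded away from zero because $\delta\ge\bar s/2$. So $T^{\rm pre}/T^{\rm post}\to0$. ∎

#### Case (b): $\sigma=0$

Take a second coordinate $Y$ of $\theta$. The pair $(X,Y)$ has a smooth density $\psi$ on an open convex set $\Omega$.

By Lemma A.5, all intervals $[l,u]$ with $(l,u)\in\mathcal O$ lie in one compact interval interior to the support of $X$. Pick points of $\Omega$ above its two endpoints, and subtract from $Y$ the affine function of $X$ through them. By convexity, $(x,0)\in\Omega$ throughout that interval.

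Let $v_1=\delta+\eta Y$ and $v_2=\delta-\eta Y$, with $\eta\downarrow0$. Note that $\Pi(\{3,4\})=2$. I pass to subsequences freely.

*Step 1: Choosing the quality.* Each $g_i$ is convex and nondecreasing in $\delta$, with limits $0$ and $\infty$. Choose $\delta$ so that $\max(g_1,g_2)=\eta^{3/2}$. Replacing $Y$ by $-Y$ if necessary, assume that $g_1=\eta^{3/2}$.

Then $\limsup\delta\le1$. To see this, fix $\delta'>1$, and choose finite $l\le u$ and $\zeta$ with $0<\zeta<J_{2-\delta'}(l,u)$. At quality $\delta'$, the margins
$$(p_1,p_3,p_4)=(\delta'-\zeta,\ 2+u-\zeta,\ 2-l-\zeta)$$
yield a limiting profit of $2+J_{2-\delta'}(l,u)-\zeta>2$.

*Step 2: The limit of optimal margins.* Take optimal margins for $\{1,3,4\}$ and write $p_1=\delta+\eta\tau$. Product 1 gives surplus $\eta(Y-\tau)$. Withdrawing it shows that $\eta^{3/2}\le p_1\Pr(Y>\tau)$. Smoothness gives $\Pr(Y>\tau)=O(\tau^{-2})$ as $\tau\to\infty$. If $\eta\tau$ stayed above a positive constant, the right side would be $O(\eta^2)$. So $\limsup\eta\tau\le0$.

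Since $p_1\ge0$, I may assume that $\eta\tau\to-b$ for some finite $b\ge0$, and that all margins converge in $[0,\infty]$. In the limit, product 1 offers everyone surplus $b$ at a margin of at most $1-b$. Product 4 sells below some $l^*$ and product 3 sells above some $u^*\ge l^*$. If they are sold, their margins are at most $2-l^*-b$ and $2+u^*-b$.

The limiting profit is 2, so $2\le2+J_1(l^*,u^*)-b$. Hence $b=0$, $(l^*,u^*)\in\mathcal O$, and the bounds on $p_3$ and $p_4$ are tight. Thus
$$u:=p_3-2\to u^*,\qquad l:=2-p_4\to l^*.$$
Moreover $l\le u$. Otherwise every consumer would have surplus at least $(l-u)/2$, and all margins could be raised.

*Step 3: Product 1 must serve almost the whole strip.* Let $m=\Pr(l<X<u)$. The outside share is $q_0=\Pr(l<X<u,\ Y<\tau)$. For a nonnegative function $\omega$ of $Y$, define
$$\Lambda[\omega]=(p_3-p_1)\Pr(0<X-u<\eta\omega)+(p_4-p_1)\Pr(0<l-X<\eta\omega).$$
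This is the loss on consumers drawn away from 3 and 4 by an offer of surplus $\eta\omega$ at margin $p_1$. By Lemma A.5, both margin differences are eventually positive, so $\Lambda\ge0$.

Profit equals $p_3(1-F(u))+p_4F(l)+p_1(m-q_0)-\Lambda[(Y-\tau)^+]$. Therefore
$$0<g_1=J_1(l,u)+(p_1-1)m-p_1q_0-\Lambda[(Y-\tau)^+]\le(p_1-1)m-p_1q_0.$$
It follows that $m>0$ and $p_1>1$. Hence $p_1\to1$, $\delta\to1$ and $q_0/m\to0$.

Let $\tau\to\tau^*\in[-\infty,\infty]$. No point $(u^*,y)$ or $(l^*,y)$ of $\Omega$ has $y<\tau^*$. Otherwise, since $\psi$ is bounded below near that point and $f$ is bounded above, $q_0/m$ would stay away from zero. In particular $\tau^*<0$, by the choice of $Y$. Also, the finite nonzero measure
$$\nu(dy)=\big[(1+u^*)\psi(u^*,y)+(1-l^*)\psi(l^*,y)\big]\,dy$$
is concentrated on $(\tau^*,\infty)$.

*Step 4: Two products leave less rent.* Let $\tau'$ be the minimum of zero and the smallest median of $\nu$. Then $\tau^*<\tau'\le0$. Keep $p_3$ and $p_4$, and offer products 1 and 2 at margins $\delta+\eta\tau'$ and $\delta-\eta\tau'$. Both margins eventually exceed $p_1$. The better of the two offers gives surplus $\eta|Y-\tau'|$, so everyone in the strip buys. Consequently
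$$g_{12}-g_1\ge\Lambda[(Y-\tau)^+]-\Lambda[\,|Y-\tau'|\,].$$

For a fixed $\omega$ of linear growth, dominated convergence gives $\Lambda[\omega]/\eta\to\int\omega\,d\nu$. Bound $(Y-\tau)^+$ below by $(Y-\tau'')^+$ for a fixed $\tau''>\tau^*$, and then let $\tau''\downarrow\tau^*$. This gives
$$\liminf\frac{g_{12}-g_1}\eta\ge\int|y-\tau^*|\,d\nu-\int|y-\tau'|\,d\nu>0.$$
The last inequality holds because $t\mapsto\int|y-t|\,d\nu$ is strictly decreasing up to the smallest median. If $\tau^*=-\infty$, the first integral is infinite.

So $g_{12}$ is at least of order $\eta$, while $g_1,g_2\le\eta^{3/2}$. By (4), the fee ratio tends to $1/2$.

Finally, $\delta\to1$ implies that $\mathbb E|v_1-v_2|/\mathbb Ev_1\to0$. It also implies that $\Pi(\{1\})$, $\Pi(\{2\})$ and $\Pi(\{1,2\})$ all tend to one. These facts give the other two bullets. ∎

### A.4 Proof of Proposition 3

Normalize $\sigma=1$. Let $s_i(\theta)$ be the choice probabilities, and let $s=(s_i)_{i\in N}$. Put
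$$r_i=s_i/q_i,\qquad\bar p=\sum_ip_is_i,\qquad a_i=1-p_i+\bar p.$$
Let $Q=\operatorname{diag}(q)$ and $W=\mathbb E[ss^\top]$. The matrix $H=-\partial q/\partial p=Q-W$ is positive definite.

The derivative of profit in $p_i$ is $\mathbb E[s_ia_i]$. At a critical point, the Hessian is $-K$, where
$$K=Q-C,\qquad C_{ij}=\mathbb E[s_is_j(a_i+a_j)].$$
I claim that at every critical point, for all qualities,
$$|W_{ij}-q_iq_j|\le\tfrac1{16}q_iq_j,\qquad|C_{ij}|\le\tfrac18q_iq_j.\tag{7}$$

The first-order conditions read $p_i=1+\mathbb E[r_i\bar p]$. They imply $\min_i p_i\ge1+\min(0,\min_i p_i)$, so all margins are positive. Let product $i^*$ have the largest margin, and let $z=p_{i^*}-\bar p$. Then $z$ is a nonnegative combination of the choice probabilities, including $s_0$. Moreover $\mathbb E[r_{i^*}z]=1$ and $a_i=\mathbb E[r_iz]-z$.

Let $\operatorname{Cov}_i$ denote covariance under the taste distribution reweighted by $r_i$. Then
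$$\frac{W_{ij}}{q_iq_j}=1+\operatorname{Cov}(r_i,r_j),\qquad\frac{C_{ij}}{q_iq_j}=-\operatorname{Cov}_i(r_j,z)-\operatorname{Cov}_j(r_i,z).$$

Under the first hypothesis, each choice probability varies across types by a factor of at most $3/2$. So do $z$ and each $r_i$. Each has a weighted mean of one, and hence a range of length at most $1/2$. Every covariance above is then at most $1/16$ in absolute value, which proves (7).

Under the second hypothesis, $r_i(\theta)/r_i(0)$ and $z(\theta)/z(0)$ lie between $e^{-2\eta|\theta|}$ and $e^{2\eta|\theta|}$. Together with $\mathbb Er_i=\mathbb E[r_{i^*}z]=1$, this shows that $z$ and each $r_i$ tend to one in $L^3$ as $\eta\to0$. The convergence is uniform over markets. So (7) holds for small $\eta$.

By (7), the Cauchy–Schwarz inequality and $\sum_i q_i\le1$, we have $K\succeq\frac78Q$.

In a mixed logit, the map from mean utilities to shares is a bijection onto $\{q\gg0:\sum_i q_i<1\}$ (Berry, 1994). It is a diffeomorphism because $H$ is invertible. As a function of shares, profit is $R(q)+\delta\cdot q$, where $R$ does not depend on $\delta$. Every $q$ is a critical point for some $\delta$. So $\nabla^2R=-H^{-1}KH^{-1}$ is negative definite everywhere. The optimum is therefore unique and smooth in $\delta$, and
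$$\nabla^2_\delta\Pi(N)=HK^{-1}H=K-2B+BK^{-1}B,\qquad\text{where }B=K-H=W-C.$$

Since $|B_{ij}|\le\frac{19}{16}q_iq_j$, the Cauchy–Schwarz inequality gives $|(BK^{-1}B)_{ij}|\le\frac87\big(\frac{19}{16}\big)^2q_iq_j$. For $i\neq j$, it follows that
$$\frac{\partial^2\Pi(N)}{\partial\delta_i\,\partial\delta_j}=C_{ij}-2W_{ij}+(BK^{-1}B)_{ij}\le\Big(\frac18-\frac{15}8+\frac{361}{224}\Big)q_iq_j<0.$$
So $\Pi(N)$ is submodular in qualities. Dropping product $i$ is the limit $\delta_i\to-\infty$, and hence $\Pi$ is submodular as a set function. ∎
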